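# Signed MT-DAO: Tight Round Complexity of Multi-timescale Momentum with Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

MT-DAO (Iacob et al., 2025) lets each worker mix several momenta between infrequent synchronizations, but its convergence theorem does not show what extra momenta gain. We determine this gain. Let $\Gamma=\max(B,G/\epsilon)$ measure data heterogeneity at accuracy $\epsilon$. With exact gradients, the existing analysis certifies at best $O(\Gamma^{2/3}L\Delta/\epsilon^2)$ communication rounds. We prove that the optimally tuned update needs $\Theta(\Gamma^{1/q}L\Delta/\epsilon^2)$ rounds. The order is $q=2$ for convex weights and any number of momenta. It is $q=N+1$ for $N$ synchronized momenta with signed weights, and $q=2N+1$ once a momentum that is never communicated is added. Further uncommunicated momenta do not raise it. The upper bounds also cover stochastic gradients. For the original algorithm, we remove the step-size restriction caused by slow momenta and shrink the drift term.

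## 1 Introduction

Local updates save communication, but workers with different data drift apart between synchronizations [3, 4]. Iacob et al. [1] counter this with MT-DAO, whose update is a convex combination of slow and fast momenta. For its SGDM variant they prove the rate $O(1/\sqrt T)+O((1+\beta_\omega^2+\psi)/T)$. Here $\beta_\omega$ measures the length of the optimizer's memory and $\psi$ measures drift.

The second term decides how rarely workers may communicate. It comes without a lower bound, and it does not improve with the number of momenta. We therefore ask:

> *How much communication can $N$ momenta save, when their decay rates and weights are chosen optimally?*

The answer depends on the signs of the weights and on which momenta are synchronized. In the table, the noiseless round complexity is $L\Delta/\epsilon^2$ times the listed factor.

| Configuration | Upper bound | Lower bound |
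|---|---|---|
| Convex weights, analysis of [1] at its best tuning | $\Gamma^{2/3}$ | none |
| Convex weights, any number of momenta | $\Gamma^{1/2}$ | $\Gamma^{1/2}$ |
| Signed weights, $N$ synchronized momenta | $\Gamma^{1/(N+1)}$ | $\Gamma^{1/(N+1)}$ |
| The same, plus one or more unsynchronized momenta | $\Gamma^{1/(2N+1)}$ | $\Gamma^{1/(2N+1)}$ |

> **Contributions:**
> 1. **A Stronger Guarantee for MT-DAO.** Theorem 1 keeps the algorithm and assumptions of [1]. It drops the condition $\eta L\beta_\omega\lesssim1$ and replaces $\psi$ by a smaller quantity.
> 2. **One Order per Synchronized Momentum.** Explicit signed weights reduce the heterogeneity term from $(\eta LK)^2G^2$ for Local SGD to $O(\eta LK)^{2N+2}G^2$.
> 3. **Two Orders with a Private Momentum.** One uncommunicated buffer reduces this term to $O(\eta LK)^{4N+2}G^2$.
> 4. **Matching Lower Bounds.** No constant step size, decay rates or weights improve these exponents.

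## 2 Multi-timescale Optimizers with Signed Weights

We minimize $f=\frac1M\sum_{m=1}^Mf_m$. All workers start at $x_0$. Worker $m$ draws a stochastic gradient $g_t^m$ of $f_m$ at $x_t^m$ and performs the MT-DAO-SGDM update

$$u_t^{j,m}=\beta_ju_{t-1}^{j,m}+(1-\beta_j)g_t^m,\qquad x_{t+1}^m=x_t^m-\eta\sum_j\omega_ju_t^{j,m}.\tag{1}$$

Here $\eta>0$, $\beta_j\in[0,1)$ and $\sum_j\omega_j=1$. Index $0$ has $\beta_0=0$. It is the current gradient and is not counted as a buffer. We write $\tau_j=\beta_j/(1-\beta_j)$ and consider two synchronization rules.

- **Probabilistic**, as analyzed in [1]. Right after its update, $u^j$ is averaged across workers with probability $p_j$, and $x$ with probability $p_x>0$. The coins are independent of each other and of the samples.
- **Periodic.** After each round of $K$ steps, the parameters and the *shared* buffers are averaged. *Private* buffers are never averaged.

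Buffers start at zero unless stated otherwise.

### 2.1 Drift within a Round

Suppose a worker's gradient exceeds the average by a constant $\zeta$, and all buffers are shared. After $k$ local steps its update direction is off by $F_k\zeta$, where $F_k=\sum_j\omega_j(1-\beta_j^k)$. Small drift requires $F_k\approx0$ for $k\le K$. Responsiveness requires $F_k\approx1$ after about $1/(\eta L)$ steps. The ratio of these two timescales is

$$\theta=\eta LK.$$

### 2.2 The Challenge of Convex Weights

With nonnegative weights, $F_k$ is concave, so a responsive optimizer has $F_K\gtrsim\theta$. Signed weights allow $F_k$ to vanish to order $N$ at $k=0$, which gives $F_K\approx\theta^N$.

A private buffer helps in a different way. The gradient minus a private moving average contains no constant offset, yet it reacts immediately to changes. If this difference supplies the responsiveness, the shared buffers can be slower by another factor $\theta$. Then $F_K\approx\theta^{2N}$.

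### 2.3 The Signed MT-DAO Method

For $N\ge1$ and $\gamma\in(0,1)$, use periodic synchronization with $N$ shared buffers given by

$$\beta_j=(1-\gamma)^{N+j},\qquad \omega_j=(-1)^{j-1}\binom{N+j-1}{N}\binom{2N}{N+j},\qquad j=1,\dots,N.\tag{2}$$

The weights are $(1)$ for $N=1$ and $(4,-3)$ for $N=2$.

- **Shared design.** Set $\gamma=8\eta L$ and $\omega_0=0$.
- **Private design.** Set $\gamma=c_0\theta^2/K$, for a large absolute constant $c_0$, and $\omega_0=2$. Add one private buffer $u^*$ with weight $-2$ and $\tau_*=28/\gamma$. Give it the *warm start* $u_{-1}^{*,m}=\hat g^m-\frac1M\sum_i\hat g^i$, where $\hat g^m$ is the average of $K$ stochastic gradients of $f_m$ at $x_0$.

Both designs communicate $N+1$ vectors per round. The warm start costs one extra round.

## 3 Convergence Guarantees

We use the assumptions of [1]. The Euclidean norm is $|\cdot|$.

**Assumption 1 (Lower bound and smoothness).** Each $\nabla f_m$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

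**Assumption 2 (Noise).** Given the past, the workers' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $x$, $\frac1M\sum_m|\nabla f_m(x)|^2\le G^2+B^2|\nabla f(x)|^2$, where $B\geq1$.

Let $x_t=\frac1M\sum_mx_t^m$ and $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E|\nabla f(x_t)|^2$. In this section $C$ is a sufficiently large absolute constant. Proofs are in Appendix B.

**Theorem 1 (Convex weights).** *Let Assumptions 1–3 hold, let all $\omega_j\ge0$, and use probabilistic synchronization. Put $\nu_x=\sqrt{1-p_x}$, $\nu_j=\sqrt{1-p_j}$ and*

$$\kappa=\sum_j\frac{\omega_j}{1+\eta L\tau_j},\qquad \Psi=\Big(\frac{\nu_x}{1-\nu_x}\sum_j\omega_j\frac{\nu_j(1-\beta_j)}{1-\nu_j\beta_j}\Big)^2.$$

*If $\eta L\le1$ and $C\eta^2L^2B^2\Psi\le\kappa$, then for every $T\geq1$,*

$$\mathcal E_T\le\frac C\kappa\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{M}+\eta^2L^2\Psi\,(G^2+p_x\sigma^2)\Big).$$

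The corresponding constants in [1] are

$$\beta_\omega=\sum_j\omega_j\tau_j,\qquad \psi=\frac{4(1-p_x)}{p_x^2}\sum_j\omega_j\frac{\nu_j^2(1-\beta_j)}{1-\nu_j^2\beta_j}.$$

Jensen's inequality gives $\kappa\ge1/(1+\eta L\beta_\omega)$. Together with the identity $(1-\nu\beta)^2-(1-\beta)(1-\nu^2\beta)=\beta(1-\nu)^2$, it also gives $\Psi\le\psi$. The proof in [1] requires $\eta L\beta_\omega\le1/4$ and $\eta L\le 1/2$. Theorem 1 therefore contains that result, up to absolute constants in the step size and the bound.

There are three gains. First, $\kappa\ge\omega_0$, so a fixed weight on the current gradient makes the guarantee uniform over all decay rates. Second, the drift reduction due to slow momenta is squared. Third, noise-induced drift gains a factor $p_x$.

**Theorem 2 (Signed weights).** *Let Assumptions 1–3 hold. Put $(q,q')=(N+1,N+1)$ for the shared design and $(q,q')=(2N+1,1)$ for the private design. If $(C\theta)^qB\le1$, then for every $T\geq1$,*

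$$\mathcal E_T\le C\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{M}+(C\theta)^{2q}G^2+(C\theta)^{2q'}\frac{\sigma^2}{K}\Big).$$

*The constant $C$ does not depend on $N$.*

Let $\Gamma=\max(B,G/\epsilon)$. Choose $1/\theta$ to be a large constant multiple of the bracket in (3). Then $\mathcal E_T\le\epsilon^2$ for all $T\ge KR$, where

$$R=O\bigg(\frac{L\Delta}{\epsilon^2}\Big[\Gamma^{1/q}+\Big(\frac{\sigma}{\sqrt K\epsilon}\Big)^{1/q'}+\frac{\sigma^2}{MK\epsilon^2}\Big]\bigg).\tag{3}$$

To compare, set all probabilities in [1] to $1/K$ with $K\ge2$. Jensen's inequality gives $\psi\ge K^2/(1+\beta_\omega/K)$. Since $\eta L\beta_\omega\le1/4$, the drift factor $\eta^2L^2\psi$ is at least of order $\min(\theta^2,\theta^3)$. That analysis needs this factor to be $O(\Gamma^{-2})$, so it cannot go below $\Gamma^{2/3}$ with any number of momenta.

Equivalently, fix the problem and take $\eta\propto1/\sqrt T$. The bound of [1] keeps the rate $O(1/\sqrt T)$ only for periods $K=O(T^{1/3})$. Theorem 2 keeps it for $K=O(T^{1/2-1/(4q)})$.

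> **Extra Momenta Save Rounds:** Each shared buffer raises the order $q$ by one. With a single private buffer, each raises it by two.

## 4 Lower Bounds

A *configuration* of (1) with periodic synchronization specifies $\eta$, the decay rates, the real weights, and which buffers are shared. Private buffers may start at zero or use the warm start. All choices may depend on $L,\Delta,\epsilon,\Gamma$ and $K$.

We call a configuration *accurate from round $R$* if $\mathcal E_T\le\epsilon^2$ for all $T\ge KR$, on every problem that satisfies Assumptions 1–3 with $\sigma=0$ and $\max(B,G/\epsilon)\le\Gamma$. This is the guarantee that (3) provides.

**Theorem 3.** *Let $M$ be even. There are $c,\Gamma_0>0$ such that, whenever $\Gamma_0\le\Gamma\le L\Delta/\epsilon^2$, every configuration that is accurate from round $R$ has*

$$R\ge c\,\frac{L\Delta}{\epsilon^2}\,\Gamma^{1/q}.$$

*This holds in each of the following cases.*

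*(a) $q=2$, for nonnegative weights, any number of buffers and $K\ge2$. Here $c$ and $\Gamma_0$ are absolute.*

*(b) $q=N+1$, for real weights, $N\ge1$ shared buffers, no private buffers and $K\ge N+3$. Here $c$ and $\Gamma_0$ depend only on $N$.*

*(c) $q=2N+1$, for real weights, $N\ge1$ shared buffers, any number of private buffers and $K\ge N+2$. Here $c$ and $\Gamma_0$ depend only on $K$ and the number of buffers.*

The proof is in Appendix C. Bound (3) matches all three cases, with the shared design at $N=1$ matching (a). The hard instances for (a) and (b) have $B\le3$. In these two cases, for fixed $G>0$ and $B\ge3$, the optimal number of rounds is therefore $\Theta(\epsilon^{-2-1/q})$ as $\epsilon\to0$.

> **Negative Weights Are Necessary:** No convex mixture beats a single well-tuned momentum by more than a constant factor in the worst case.

## 5 Related Work

The closest results are the theorem of [1] and its single-momentum predecessor DES-LOC [2]. Both build on analyses of Local SGD and local momentum [3, 5], which compare the iterates with a virtual sequence, as we also do. Mixtures of momenta come from QHM, AggMo and AdEMAMix [6–8]. Recent sharp bounds for Local SGD and SCAFFOLD [9, 10] rely on second-order similarity, which we do not assume.

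Outside the family (1), SCAFFOLD [4] and FedAvg-M [11] need $O(L\Delta/\epsilon^2+L\Delta\sigma^2/(MK\epsilon^4))$ rounds at any heterogeneity. They use corrections that stay frozen during a round, together with a server step size. Our rates do not improve on theirs. With $N\ge\log(\Gamma+\sigma/(\sqrt K\epsilon))$, the shared design matches their round count using only moving averages and plain averaging, at $N+1$ vectors per round.

Several ingredients have precedents. Subtracting a local gradient estimate is the idea behind control variates [4]. Cancelling errors by signed combinations is Richardson extrapolation, which [12] applies across runs of FedAvg. Viewing an optimizer as a linear filter is standard for both upper and lower bounds [13, 14]. Piecewise quadratic hard instances for Local SGD appear in [15].

## 6 Conclusion

We determined how the round complexity of multi-timescale momentum depends on heterogeneity. The exponent is $1/2$ for convex weights, $1/(N+1)$ for signed weights, and $1/(2N+1)$ with a private buffer. Additional timescales thus give a provable saving, provided some of them are subtracted.

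# Appendix

## A Limitations

Like the theorem of [1], our results concern SGDM without clipping or preconditioning. We report no experiments. The weights in (2) grow exponentially with $N$, which matters in finite precision.

The lower bounds concern constant hyperparameters and accuracy that persists after round $R$. They establish the heterogeneity term of (3), not its noise terms. In Theorem 3(c), the constant depends on $K$, and one hard instance has $B$ growing with $\Gamma$.

## B Convergence Analysis

**Auxiliary notation.** The symbol $\lesssim$ hides absolute constants. For a sequence $b$, let $\|b\|^2=\frac1T\sum_{t<T}\mathbb E|b_t|^2$, with a further average over workers if $b$ depends on $m$. The associated inner product is $\langle\cdot,\cdot\rangle$. A tilde denotes deviation from the worker average. Put

$$a_t=\nabla f(x_t),\qquad d_t^m=x_t^m-x_t,\qquad D=\frac{\Delta}{\eta T}.$$

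We identify a sequence with its power series in $z$, so that convolution is multiplication. A moving average is the filter $E_\tau=1/(1+\tau(1-z))$, and we set $H=\sum_j\omega_jE_{\tau_j}$. A *probability kernel* has nonnegative coefficients that sum to one.

For a filter $Q$, let $|Q|_\infty=\max_{|z|=1}|Q(z)|$. Padding with zeros and applying Parseval's identity gives three facts.

- $\|Qb\|\le|Q|_\infty\|b\|$.
- $\langle b,Qb\rangle\ge\min_{|z|=1}\operatorname{Re}Q(z)\,\|b\|^2$.
- If $\xi$ is a martingale difference sequence with variances at most $\sigma^2$, a sum of $n$ consecutive terms of $Q\xi$ has second moment at most $n|Q|_\infty^2\sigma^2$.

Write $g_t^m=\nabla f_m(x_t)+r_t^m+\xi_t^m$, where $\xi_t^m$ is the sampling noise and $|r_t^m|\le L|d_t^m|$. With $\zeta_t^m=\nabla f_m(x_t)-a_t$, we have

$$\tilde g=\zeta+\tilde r+\tilde\xi,\qquad\|\zeta\|\le G+B\|a\|,\qquad\|\tilde r\|\le L\|d\|.\tag{4}$$

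**Step 1 (virtual iterates).** Synchronization preserves averages, and every buffer starts with average zero. Let $e$ and $\xi$ be the worker averages of $r^m$ and $\xi^m$. Then

$$x_{t+1}=x_t-\eta\,[H(a+e+\xi)]_t,\qquad\|e\|\le L\|d\|,\qquad\mathbb E|\xi_t|^2\le\sigma^2/M.\tag{5}$$

Define $n_0=0$ and $n_{t+1}=n_t-\eta[H(Ln+\xi)]_t$. The virtual iterates $x'=x-n$ satisfy

$$x'_{t+1}=x'_t-\eta[H(\nabla f(x')+e')]_t,\qquad |e_t'|\le|e_t|+2L|n_t|.$$

**Step 2 (progress).** Lemma 4 applies to $H$ in each theorem. For Theorem 2 this follows from Lemma 5, with $\kappa=1$, because the hypothesis implies $\theta\le1/C$.

We have $Ln=-k\xi$ with $k(z)=\eta LzH/(1-z+\eta LzH)$. Apply Lemma 4 to the scalar function $Lx^2/2$, with starting point $1$ and $e=0$. The resulting sequence $v$ satisfies $k=\eta zv$ and $\sum_t v_t^2\lesssim L/\eta$. Hence $\sum_tk_t^2\lesssim\eta L$, and so $L^2\|n\|^2\lesssim\eta L\sigma^2/M$.

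Now apply Lemma 4 to $x'$ on each sample path and take expectations. Since $|a_t-\nabla f(x'_t)|\le L|n_t|$,

$$\kappa\|a\|^2\lesssim D+\frac{\eta L\sigma^2}{M}+L^2\|d\|^2.\tag{6}$$

**Step 3a (drift, probabilistic rule).** Synchronizing a state sets its deviation to zero. Unrolling (1) therefore gives $d_{t+1}=-\eta\sum_{i\le t}c_{t,i}\tilde g_i$. The scalar $c_{t,i}$ depends only on the coins of steps $i,\dots,t$, so it is independent of $\zeta_i+\tilde r_i$.

By Minkowski's inequality, $(\mathbb Ec_{t,i}^2)^{1/2}\le\ell_{t-i}$, where $\ell$ is the convolution of the sequences

$$(\nu_x^{n+1})_{n\ge0}\qquad\text{and}\qquad\Big(\sum_j\omega_j(1-\beta_j)\beta_j^n\nu_j^{n+1}\Big)_{n\ge0}.$$

Thus $\sum_n\ell_n=\sqrt\Psi$ and $\max_n\ell_n\le(1-\nu_x)\sqrt\Psi$. It follows that $\sum_n\ell_n^2\le p_x\Psi$.

Use Young's convolution inequality for $\zeta+\tilde r$. For $\tilde\xi$, condition on all coins and use the orthogonality of martingale differences. With (4), this gives

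$$L\|d\|\le\eta L\sqrt\Psi\,\big(G+B\|a\|+L\|d\|+\sqrt{p_x}\,\sigma\big).\tag{7}$$

**Step 3b (drift, shared buffers).** In a round starting at $t_0$, the shared buffers contribute

$$d^{\rm sh}_{t_0+k}=-\eta\sum_{i<k}F_{k-i}\,\tilde g_{t_0+i},\qquad 0\le k<K.$$

Here $F$ is as in Lemma 5, so $0\le F_{k-i}\le F_K$. The same two estimates give

$$L\|d^{\rm sh}\|\le\theta F_K\big(G+B\|a\|+L\|d\|+\sigma/\sqrt K\big).\tag{8}$$

In the shared design, $d=d^{\rm sh}$.

**Step 3c (drift, private buffer).** In the private design, $d=d^{\rm sh}+d^{\rm pr}$, where $d_t^{\rm pr}=-2\eta\sum_{i=t_0}^{t-1}(\tilde g_i-\tilde u_i^*)$.

The warm start equals $\zeta_0+\chi$, where $\chi$ has mean square at most $\sigma^2/K$. Write $E=E_{\tau_*}$ and let $\beta_*$ be its decay rate. Then

$$\tilde g_t-\tilde u_t^*=[(1-E)(\zeta-\zeta_0+\tilde r+\tilde\xi)]_t-\beta_*^{t+1}\chi.$$

Since $|1-E|_\infty\le1$,

$$L\|d^{\rm pr}\|\le2\theta\big(\|(1-E)(\zeta-\zeta_0)\|+L\|d\|+2\sigma/\sqrt K\big).$$

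The coefficients $\pi_n$ of $E$ form a probability distribution with mean $\tau_*$, and

$$[(1-E)(\zeta-\zeta_0)]_t=\sum_{n\geq0}\pi_n(\zeta_t-\zeta_{(t-n)_+}).$$

The root mean square of $\zeta_t-\zeta_i$ over workers is at most $L|x_t-x_i|$. By (5) and $|H|_\infty\le3$, the sequence $(x_t-x_{(t-n)_+})_t$ has norm at most $3\eta(n\|a+e\|+\sigma\sqrt{n/M})$. Consequently

$$\|(1-E)(\zeta-\zeta_0)\|\le3\eta L\big(\tau_*(\|a\|+L\|d\|)+\sigma\sqrt{\tau_*/M}\big).$$

The design has $\theta\eta L\tau_*=28/c_0$. For $\theta\le1$ and $c_0\ge1008$, we obtain

$$L\|d^{\rm pr}\|\le\frac{168}{c_0}\big(\|a\|+L\|d\|\big)+2\theta L\|d\|+\frac{4\theta\sigma}{\sqrt K}+\sigma\sqrt{\frac{\eta L}{M}}.\tag{9}$$

**Step 4 (final).** For Theorem 1, the hypothesis gives $\eta L\sqrt\Psi B\le\sqrt{\kappa/C}$. Move $L\|d\|$ to the left of (7), substitute in (6), and absorb the term in $\|a\|^2$. Since $\mathcal E_T=\|a\|^2$, the theorem follows.

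For Theorem 2, Lemma 5 bounds $\theta F_K$ by $\theta(32\theta)^N$ in the shared design and by $\theta(4c_0\theta^2)^N$ in the private design. Both are at most $(C\theta)^q/C$ once $C\ge\max(32,2\sqrt{c_0})$. The hypothesis then gives $\theta F_KB\le1/C$ and $\gamma<1$.

Choose first $c_0$ and then $C$ large. The coefficients of $\|a\|$ and $L\|d\|$ in (8) and (9) become smaller than any prescribed absolute constant. Absorbing these terms in the same way proves Theorem 2. ∎

### B.1 Key Lemmas

**Lemma 4.** *Let $f$ be $L$-smooth with $f(x_0)-\inf f\le\Delta$, and let $e$ be any deterministic sequence. Suppose $x_{t+1}=x_t-\eta v_t$, where $v=H(a+e)$ and $a_t=\nabla f(x_t)$. Then*

$$\kappa\|a\|^2+\|v\|^2\lesssim D+\|e\|^2$$

*in each of the following cases.*

*(i) All $\omega_j\ge0$, $\eta L\le1$, and $\kappa$ is as in Theorem 1.*

*(ii) $H$ is a probability kernel with mean at most $1/(4\eta L)$, $\eta L\le1$, and $\kappa=1$.*

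*(iii) $\operatorname{Re}H\ge1/2$ and $|H|\le3$ on the unit circle, $\eta L\le1/18$, and $\kappa=1$.*

*Proof.* Put $y=a+e$. Summing the smoothness inequality gives

$$\langle a,v\rangle\le D+\tfrac{\eta L}{2}\|v\|^2.\tag{10}$$

Let $\pi$ be a probability kernel with mean at most $\mu$. The coefficients of $(1-\pi)/(1-z)$ are its tail probabilities. They lie in $[0,1]$ and sum to at most $\mu$. Since $|a_{t+1}-a_t|\le\eta L|v_t|$ and $|a_0|^2\le2L\Delta$,

$$\|a-\pi a\|\le\mu\eta L\|v\|+\sqrt{2\mu\eta LD}.\tag{11}$$

(i) Let $u^j=E_{\tau_j}y$ and $V=\sum_j\omega_j\|u^j\|^2$, so that $V\ge\|v\|^2$. The identity $y_t=u_t^j+\tau_j(u_t^j-u_{t-1}^j)$, with $u^j_{-1}=0$, gives $\langle y,u^j\rangle\ge\|u^j\|^2$. By (10), $V\le D+V/2+\|e\|\sqrt V$. Hence $V\lesssim D+\|e\|^2$.

Set $\mu=1/(\eta L\sqrt\kappa)$ and $\kappa_j=1/(1+\eta L\tau_j)$. Since $\operatorname{Re}(1-z)\ge0$, we have $|E_\mu/E_{\tau_j}|_\infty\le\max(1,\tau_j/\mu)$. Therefore

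$$\|u^j\|^2\ge\min(1,\kappa_j^2/\kappa)\,\|E_\mu y\|^2\ge(\kappa_j-\kappa/4)\,\|E_\mu y\|^2.$$

Averaging over $j$ gives $V\ge\frac34\kappa\|E_\mu y\|^2$. Combine this with (11) and $\|a\|\le\|E_\mu y\|+\|e\|+\|a-E_\mu a\|$.

(ii) By (11), $\|v-a\|\le\|v\|/4+\sqrt{D/2}+\|e\|$. Then (10) gives

$$\|v\|^2\le D+\tfrac34\|v\|^2+\|v\|\big(\sqrt{D/2}+\|e\|\big).$$

This bounds $\|v\|$, and hence $\|a\|$.

(iii) By (10), $\frac12\|y\|^2\le\langle y,v\rangle\le D+\frac14\|y\|^2+3\|e\|\|y\|$. This bounds $\|y\|$, and hence $\|a\|$ and $\|v\|$. ∎

**Lemma 5.** *The weights (2) sum to one. Their filter $H_{\rm sh}=\sum_{j=1}^N\omega_jE_{\tau_j}$ is a probability kernel with mean at most $2/\gamma$. The sequence $F_k=\sum_{j=1}^N\omega_j(1-\beta_j^k)$ is nondecreasing, with $0\le F_k\le(4k\gamma)^N$. In the private design, $\operatorname{Re}H\ge1/2$ and $|H|\le3$ on the unit circle.*

*Proof.* Take $2N$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\gamma$. Let $Y$ be the $N$th smallest. Then $Y>k$ exactly when at least $N+1$ of them exceed $k$. Inclusion–exclusion gives $\Pr(Y>k)=\sum_j\omega_j\beta_j^k$.

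Thus the weights sum to one, $F_k=\Pr(Y\le k)$, and $H_{\rm sh}$ is the generating function of $Y-1$. The sum of the variables is at least $(N+1)Y$, so $\mathbb EY\le2/\gamma$. A union bound gives $F_k\le\binom{2N}N(k\gamma)^N\le(4k\gamma)^N$.

In the private design, $H=H_{\rm sh}+2W$, where $W=w/(1+w)$ and $w=\tau_*(1-z)$. Since $\operatorname{Re}w\ge0$, we have $|W|\le1$ and $\operatorname{Re}W\ge|W|^2$. In particular $|H|\le3$.

Also $|1-H_{\rm sh}|\le(2/\gamma)|1-z|=|w|/14$. If $|w|\le7$, this gives $\operatorname{Re}H\ge1/2$. Otherwise $|W|\ge7/8$, so $\operatorname{Re}H\ge-1+49/32\ge1/2$. ∎

## C Lower-Bound Analysis

**Auxiliary notation.** Rescale so that $L=1$. All instances are one-dimensional. Half of the workers hold $f_+$ and half hold $f_-$. Their positions are $x_t\pm d_t$ and their gradients are $g_t\pm\tilde g_t$. The average iterate is

$$x_t=x_0-\sum_{i<t}A_{t-i}g_i,\qquad A_k=\eta\sum_j\omega_j(1-\beta_j^k),\qquad A(z)=\sum_{k\geq1}A_kz^k=\frac{\eta zH(z)}{1-z}.$$

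Put $T=KR$ and $\alpha=\Delta/(T\epsilon^2)$. We must show that $\alpha K=O(\Gamma^{-1/q})$. On every admissible instance, accuracy implies

$$\sum_{t<n}|f'(x_t)|^2\le(T+n)\epsilon^2\qquad\text{for all }n.\tag{12}$$

We use only (12), which remains true for any larger real $T$. We may therefore decrease $\alpha$. Since $\Gamma_0$ is large, it suffices to treat $\alpha K\le1$. Note also that $T\ge\Gamma/\alpha$.

Step 1 shows that fast convergence forces $A$ to be large near $z=1$. The later steps show that small drift prevents this.

**Step 1 (responsiveness).** Take $f_\pm=\lambda x^2/2$, with $0<\lambda\le1$ and $x_0^2=2\Delta/\lambda$. By (12), $X(z)=\sum_tx_tz^t$ converges for $|z|<1$. It satisfies

$$(1+\lambda A(z))X(z)=\frac{x_0}{1-z}.$$

Hence **$A$ takes no value in $(-\infty,-1]$ on the open unit disc.**

Let $z=1-1/\tau$ with $4/\alpha\le\tau\le T$. Summation by parts in (12) gives $\sum_tz^tx_t^2\le(T+\tau)\epsilon^2/\lambda^2$. By Cauchy–Schwarz, $X(z)^2\le2\tau T\epsilon^2/\lambda^2$. Thus $(1+\lambda A(z))^2\ge\alpha\lambda\tau$.

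Since $1+\lambda A(z)>0$, the choice $\lambda=4/(\alpha\tau)$ yields

$$A(1-1/\tau)\ge\alpha\tau/4\qquad\text{for }4/\alpha\le\tau\le T.\tag{13}$$

**Step 2 (drift must be small).** Let $G_0=\Gamma\epsilon/2$, $\rho>0$ and $b(x)=\frac15\min(|x|,\rho)$. Take $x_0=0$ and

$$f_+'(x)=G_0+\tfrac45x_++b(x),\qquad f_-'(x)=-G_0-\tfrac45(-x)_++b(x).$$

Both derivatives are 1-Lipschitz. Their average $f'=\frac25x+b$ has the sign of $x$, and $|f'|\ge|x|/5$. Their half-difference is $G_0+\frac25|x|\le G_0+2|f'|$. The instance is therefore admissible with $B=3$, for every $\rho$.

Write $\tilde g_t=G_0+r_t$. Dropping the time index,

$$g=\tfrac25[(d+x)_+-(d-x)_+]+\tfrac12[b(x+d)+b(x-d)],$$

$$r=\tfrac25[(d+x)_++(d-x)_+]+\tfrac12[b(x+d)-b(x-d)].$$

These formulas imply

$$g_t\ge\tfrac1{10}\min(|d_t|,\rho)-\tfrac45|x_t|,\qquad r_t\ge-\rho/10,\qquad|r_t|\le|d_t|+|x_t|.\tag{14}$$

For a sequence $y$, let $\operatorname{Ab}(y)=\limsup_{z\uparrow1}(1-z)\sum_tz^ty_t$. By (12), $\operatorname{Ab}(|x|)\le5\epsilon$. We have $X(z)=-A(z)g(z)$, and $A(z)\to\infty$ as $z\uparrow1$. Hence $(1-z)g(z)\to0$. Now (14) gives

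$$\operatorname{Ab}(\min(|d|,\rho))\le40\epsilon.\tag{15}$$

Given a multiple $W$ of $K$, choose $\rho=47W\epsilon$. Some block $[iW,(i+1)W)$ must have $\sum_t(\min(|d_t|,\rho)+|x_t|)\le46W\epsilon$, since otherwise the Abel mean of the summand would be at least $46\epsilon$. The cap $\rho$ is not reached on this block. We call it a *quiet block*. On it,

$$\sum_t|d_t|\le46W\epsilon,\qquad\sum_t|r_t|\le46W\epsilon.\tag{16}$$

**Step 3 (convex weights).** Choose $\rho=G_0$ instead. By (14), $\tilde g_t\ge G_0/2$ at all times, so all buffer deviations are nonnegative. At position $k$ of any round, it follows that $|d_t|\ge\frac{G_0}2\sum_{i\le k}A_i$.

The sequence $A_i$ is nondecreasing and concave, with $A_0=0$. The last sum is therefore at least $KA_K/8$ when $k\ge K/2$. At least a third of all positions have $k\ge K/2$, so (15) gives $KA_K=O(1/\Gamma)$.

Concavity also gives $A_i\le A_K(1+i/K)$. Hence $A(1-1/\tau)\le2KA_K(\tau/K)^2$ for $\tau\ge K$. Taking $\tau=4/\alpha$ in (13) gives $(\alpha K)^2=O(1/\Gamma)$. This proves (a).

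**Step 4 (signed shared weights).** In this step, constants depend only on $N$. Write $A=P/\Pi$, where $\Pi=(1-z)\prod_{j=1}^N(1-\beta_jz)$. Both polynomials have degree at most $N+1$.

Expand them in $w=K(1-z)$, so that $P=\sum_iP_iw^i$. Put $[P]=\sum_i|P_i|$, and define $[\Pi]$ likewise.

Take a quiet block with $W=K$, and count time from its start. All buffers have zero deviation at that moment. Hence $d=-A\cdot(G_0/(1-z)+r)$ modulo $z^K$, or equivalently

$$\frac{G_0P}{1-z}=-\Pi d-Pr\pmod{z^K}.$$

Divide by $w^{N+2}$. For $l\ge1$ and $k<K$, the coefficient of $z^k$ in $w^{-l}$ is $K^{-l}\binom{k+l-1}{l-1}\le1/K$. Comparing coefficients and using (16), we get for $0\le k<K$

$$G_0|V(k)|\le46\epsilon([\Pi]+[P]),\qquad V(k)=\sum_{l=1}^{N+2}P_{N+2-l}K^{-l}\binom{k+l}{l}.$$

The polynomial $V$ has degree at most $N+2$. Interpolate it at $N+3$ points of $\{0,\dots,K-1\}$ with spacing $\lfloor(K-1)/(N+2)\rfloor\ge K/(2N+4)$. Lagrange's formula shows that on $[-K,K]$,

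$$|V^{(l)}|=O\big(K^{-l}([\Pi]+[P])/\Gamma\big).$$

The $l$th backward difference of $V$ at $-1$ equals $P_{N+2-l}K^{-l}$. It is also a value of $V^{(l)}$ in $[-K,K]$. Hence $[P]=O(([\Pi]+[P])/\Gamma)$. For large $\Gamma$, this gives $[P]=O([\Pi]/\Gamma)$.

Each factor $1-\beta z=(1-\beta)+\beta w/K$ of $\Pi$ has nonnegative coefficients in $w$. For $0<w\le1$, it follows that $\Pi\ge[\Pi]w^{N+1}$, while $|P|\le[P]$. Thus $|A|=O(w^{-N-1}/\Gamma)$.

At $w=\alpha K/4$, inequality (13) says that $A\ge1$. Hence $(\alpha K)^{N+1}=O(1/\Gamma)$. This proves (b).

**Step 5 (private buffers: the shared part is small).** Let $n$ be the total number of buffers. From now on, constants depend on $K$ and $n$.

By Step 1, $\sqrt{1+A}$ has positive real part on the disc and equals $1$ at $0$. Schwarz's lemma gives $|1+A|\le9$ for $|z|\le1/2$. By Cauchy's estimates, the polynomial $\eta H\prod_j(1-\beta_jz)$ therefore has coefficients $O(1)$. So does any fixed number of Taylor coefficients of $\eta H$. Since $|1-\beta z|\ge|1-z|/2$ on the disc,

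$$|\eta H(z)|=O(|1-z|^{-n}).\tag{17}$$

Separate the delayed part of the shared buffers by setting

$$s_k=\eta\sum_{j\text{ shared}}\omega_j(1-\beta_j)\beta_j^k,\qquad S=\sum_{k\ge1}s_kz^k,\qquad U=\eta H-S,\qquad\mu=\max_{1\le k\le N}|s_k|.$$

The polynomial $S\prod_{j\text{ shared}}(1-\beta_jz)$ has degree at most $N$, so its coefficients are $O(\mu)$. Hence $s_k=O(\mu)$ for each fixed $k$, and $|S(z)|=O(\mu|1-z|^{-N})$ on the disc.

Count time from the start of any round. The deviation of a worker's step is

$$v_t=(U\tilde g)_t+\sum_{i=1}^{t\bmod K}s_i\tilde g_{t-i}+\sum_{j\text{ private}}c_j\beta_j^{t+1},\qquad d_t=-\sum_{i=1}^{t\bmod K}v_{t-i}.\tag{18}$$

The constants $c_j$ come from the private states at that starting time.

Take a quiet block with $W=(n+1)K$. Consider $t=iK+k$ with $0\le i\le n$ and $0\le k\le N$. Since $k\le K-2$, (16) gives $v_t=d_t-d_{t+1}=O(\epsilon)$. Substituting $\tilde g=G_0+r$ in (18) gives

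$$Z(t)+G_0(s_1+\dots+s_k)=O((1+\mu)\epsilon).$$

Here $Z$ is a linear combination of the constant function and at most $n$ exponentials $\beta_j^t$ with $\beta_j>0$.

Pick $k\in\{1,\dots,N\}$ with $|s_k|=\mu$. Suppose that $G_0\mu/2$ exceeds the error bound above. Then the function

$$Z(t)+G_0(s_1+\dots+s_{k-1}+s_k/2)$$

has the sign of $s_k$ at every $t=iK+k-1$, and the opposite sign at every $t=iK+k$. It thus has at least $2n+1$ real zeros. But a nonzero combination of $n+1$ real exponentials has at most $n$, by Rolle's theorem.

Hence $G_0\mu=O((1+\mu)\epsilon)$. For large $\Gamma$,

$$\mu=O(1/\Gamma),\qquad|S(z)|=O(|1-z|^{-N}/\Gamma).\tag{19}$$

**Step 6 (final).** Suppose that (c) fails for some $K,N,n$. Then there is a sequence of configurations satisfying (12), with $\Gamma\to\infty$ and $\Lambda=\alpha^{2N+1}\Gamma\to\infty$. By decreasing $\alpha$, we may also assume $\alpha\to0$. All limits below are along this sequence. We construct a quadratic instance that contradicts (12).

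*Choice of scale.* Put $\tau=\alpha^{-2}\Lambda^{1/(2N)}$, $z_*=1-1/\tau$ and $h=\eta H(z_*)$. Then $\alpha^2\tau\to\infty$ and $\tau^N=o(\alpha\Gamma)$. In particular, $4/\alpha\le\tau\le T$ eventually. By (13) and (19),

$$h\ge\alpha/4,\qquad\mu=o(h),\qquad U(z_*)=(1+o(1))h.\tag{20}$$

*The instance.* For $\vartheta\in[0,6]$, let

$$f_\pm(x)=\frac\lambda2x^2\pm\frac\delta2(x-x_0)^2,\qquad\lambda=\frac1{A(z_*)}=\frac1{z_*h\tau},\qquad\delta^2=\frac{\vartheta\lambda}{h}.$$

The quantities $\lambda$, $\lambda h$, $\delta^2$ and $\delta^2h$ all tend to zero, uniformly in $\vartheta$. Assumption 3 holds with $G^2=2\delta^2x_0^2$ and $B^2=1+2\delta^2/\lambda^2=O(\tau)=o(\Gamma)$. The instance is therefore admissible for a small enough $x_0\ne0$.

The local gradients agree at $x_0$, so any warm start is zero. With $y_t=x_t-x_0$,

$$g_t=\lambda x_0+\lambda y_t+\delta d_t,\qquad\tilde g_t=\delta y_t+\lambda d_t.\tag{21}$$

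*Matrix form.* For a sequence $b$, let $\hat b(z)$ be the vector with entries $\hat b_k=\sum_{t\equiv k\ (\mathrm{mod}\ K)}b_tz^t$ for $0\le k<K$. Convolution by $A$ and by $U$ becomes multiplication by circulant matrices $\mathcal A$ and $\mathcal U$. Their eigenvalues are $A(\varpi z)$ and $U(\varpi z)$, where $\varpi^K=1$. The all-ones vector $\mathbf 1$ corresponds to $\varpi=1$.

Equation (18) becomes $\hat d=-\mathcal C\hat{\tilde g}$, with $\mathcal C=\mathcal J(\mathcal U+\mathcal S)$. The matrices $\mathcal J$ and $\mathcal S$ are strictly lower triangular, with $(k,i)$ entries $z^{k-i}$ and $s_{k-i}z^{k-i}$. Eliminating $\hat d$ from (21) gives

$$\hat g=\lambda x_0\mathbf p+\mathcal M\hat y,\qquad\hat y=-\mathcal A\hat g,\qquad\mathcal M=\lambda I-\delta^2(I+\lambda\mathcal C)^{-1}\mathcal C,\tag{22}$$

where $\mathbf p_k=z^k/(1-z^K)$.

These identities hold near $z=0$. The matrices are rational in $z$, and $\hat y$ is analytic on the disc by (12). Use the first identity to continue $\hat g$. Then (22) holds, with finite vectors, at every point of the disc where $I+\lambda\mathcal C$ is invertible.

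*Evaluation at $z_*$.* By (17), (19) and (20), in operator norm,

$$\mathcal A=\frac{\mathbf 1\mathbf 1^\top}{\lambda K}+\mathcal A',\qquad\mathcal A'=O(1),\qquad\mathcal C=O(1+h).$$

Moreover $\mathcal C\mathbf 1=h(\mathbf k+o(1))$, where $\mathbf k=(0,1,\dots,K-1)^\top$. It follows that $\lambda\mathcal C=o(1)$, so (22) applies at $z_*$. Also

$$\mathcal M=o(1),\qquad\mathcal M\mathbf 1=\lambda(\mathbf 1-\vartheta\mathbf k+o(1)).$$

Let $\mathcal T=(I+\mathcal M\mathcal A')^{-1}=I+o(1)$, and let $\operatorname{av}$ denote the mean of a vector's entries. By (22), $(I+\mathcal M\mathcal A)\hat g=\lambda x_0\mathbf p$. Multiply by $\mathcal T$ and take means:

$$\big(1+\lambda^{-1}\operatorname{av}(\mathcal T\mathcal M\mathbf 1)\big)\operatorname{av}(\hat g)=\lambda x_0\operatorname{av}(\mathcal T\mathbf p).$$

The right side is nonzero, because $\mathbf p$ has positive entries and $\mathcal T=I+o(1)$. The first factor on the left is real and continuous in $\vartheta$. Uniformly in $\vartheta$, it equals

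$$2-\vartheta(K-1)/2+o(1).$$

It is positive at $\vartheta=0$ and negative at $\vartheta=6$, so it vanishes for some admissible instance. This contradiction proves (c) and completes the proof of Theorem 3. ∎
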